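# Exact Minimax Accuracy of Blind Identification from Short Frames: A Per-Source Khatri-Rao Subspace Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately $N$ sensors can identify a mixture of $K$ quasi-stationary sources from $M$ frames of $L$ samples. The setting is a large array with an incoherent (e.g., random) mixing matrix and up to $N^2/\mathrm{polylog}\,N$ sources. The samples are independent and sub-Gaussian, the power profiles are unknown but well conditioned, and the noise covariance is unknown. Let $\nu$ bound the norms of the local covariances. If $L\ge2$, $\nu\gg\log N+K/N$, $M\ge K\log^2N$ and $ML^2\ge N^2\nu^4\,\mathrm{polylog}\,N$, the minimax mean square error per column is asymptotic to $\frac{N\nu^2}{ML}\big(1+\frac{\nu^2}{L-1}\big)$. A polynomial-time, per-source Khatri-Rao (KR) subspace algorithm attains this value, and knowing all the other sources would not lower it. The condition on $ML^2$ matches a detection barrier for low-degree polynomials, up to logarithmic factors.**

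## I. Introduction

This paper concerns blind identification of an instantaneous mixture of quasi-stationary sources (QSS) from a finite record. A source such as speech stays stationary only briefly. One can therefore collect more frames, but one cannot make them longer, and each local covariance estimate remains noisy.

The established formulations, parallel factor analysis [1] and joint diagonalization [2], fit all mixing matrix columns together. Lee, Ma, Chiou, Chan and Chi [3] proposed instead to find one column at a time in the KR subspace of [4], using alternating projections (AP). They proved that one AP iteration suffices for a semi-unitary mixing matrix and exact local covariances. Underdetermined mixtures were taken up in [5], and with exact covariances, order $N^2$ generic sources can be identified in polynomial time [6], [7]. These results leave open how short the frames may be, how many are needed, and how much accuracy is lost by treating the sources separately.

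The closest statistical results are for square mixtures. They include a large-sample theory for blockwise joint diagonalization [8], and minimax rates up to constants for noiseless Gaussian sources in growing dimension [9]. The latter allow far fewer frames than sources, which we do not. For the related problem of independent component analysis, [10] gives the minimax rate and a computational threshold in the square case, and [11] gives sample bounds for nearly $N^2$ sources from a warm start.

We answer the three questions for large incoherent mixtures, including heavily underdetermined ones. Under the model of Section II, the relevant quantity is

$$\delta_\star^2=\frac{N\nu^2}{ML}\Big(1+\frac{\nu^2}{L-1}\Big).\tag{1}$$

Theorem 1 gives a polynomial-time algorithm with mean square error (MSE) $O(\delta_\star^2)$, provided $L\ge2$ and $ML^2\ge N^2\nu^4\,\mathrm{polylog}\,N$. The constant is $1+o(1)$ if the sources are Gaussian or $\nu\gg\log N$. Theorem 2 shows that for $\nu\gg1+K/N$ and $M\ge K\log^2N$, no estimator has a smaller worst-case constant, even if it is told the other columns and their source waveforms. Where both theorems apply, the per-source approach thus loses nothing to any joint method. Theorem 3 gives evidence that efficient algorithms need the condition on $ML^2$.

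Two ingredients are borrowed. Products of statistics from different samples were used in [12] and [9]. Our initialization adapts the reshaping, lifting and Gaussian rounding ideas of [13], [14]. The main new step is a per-source recursion that cancels the other sources to below the level (1) without using estimates of their columns.

## II. Problem Statement

Consider $M$ frames of $L$ samples from the model

$$x(t)=As(t)+v(t),\qquad A=[a_1,\dots,a_K]\in\mathbb C^{N\times K},\quad\|a_k\|=1.\tag{2}$$

Let $\mathbb H$ be the real Euclidean space of $N\times N$ Hermitian matrices, with $\langle X,X'\rangle=\operatorname{tr}XX'$. A list of elements of $\mathbb H$ is treated as a real matrix with $N^2$ rows. For a single $X\in\mathbb H$, $\|X\|$ is the spectral norm and $\|X\|_F$ is its length in $\mathbb H$. Put $P_k=a_ka_k^H$ and

$$B=[P_1-I/N,\dots,P_K-I/N],\qquad T_p=\sum_kP_k^{\otimes p}.\tag{3}$$

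Thus $B$ is the KR product $A^*\odot A$ with traces removed.

We let $N\to\infty$ and write $\ell=\log N$ and $\eta=\ell^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. Throughout, for an arbitrary fixed $c_1$,

$$K\le\eta^4N^2,\qquad M,L,\nu\le N^{c_1}.\tag{4}$$

The model class is defined by five assumptions.

- (A1) All $s_k(t)$ and $v(t)$ are mutually independent, and $v(t)\sim\mathcal{CN}(0,\Sigma)$ with $\Sigma\succeq0$ unknown.
- (A2) In frame $m$, $s_k(t)=\sqrt{d_{mk}}\,\xi_k(t)$, where $\xi_k(t)$ is circular, has unit variance, and satisfies $\mathbb E\,e^{|\xi_k(t)|^2/4}\le2$.
- (A3) The powers $d_{mk}\in[0,\ell]$ are deterministic and unknown. Their covariance across frames, $C=\frac1M\sum_m(d_m-\bar d)(d_m-\bar d)^T$, satisfies $I\preceq C\preceq\ell I$.
- (A4) The local covariances $R_m=\sum_kd_{mk}P_k+\Sigma$ satisfy $\|R_m\|\le\nu$.
- (A5) $\|A\|^2\le9(1+K/N)$, and $|a_k^Ha_l|\le\ell/\sqrt N$ for $k\ne l$. The matrices $B^TB-I$, $\;T_2^2-T_2$ and $(T_2\otimes I)(I\otimes T_2)-T_3$ have norm at most $\eta$.

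Assumption (A3) quantifies the power diversity condition of [3] and fixes the unit of power. It allows the profiles to be correlated across sources and over time. Lemma 1 below shows that random mixing matrices satisfy (A5).

Given $K$ and $\nu$, we wish to minimize the worst-case expectation of

$$\mathrm{MSE}=\min_{\pi}\frac1K\sum_k\sin^2\angle(a_k,\hat a_{\pi_k}),\tag{5}$$

where $\pi$ ranges over permutations. To first order, this is the measure used in [3].

Since $1\le C_{kk}\le\bar d_k\max_md_{mk}$, the assumptions imply

$$\nu\ge1,\qquad K/N\le\|A\|^2\le\ell\nu,\qquad K<M.\tag{6}$$

## III. Khatri-Rao Subspace from Short Frames

### A. Some Basic Results

We write $Z\prec y$ if $\|Z\|_{L^p}\le(p\ell)^{O(1)}y$ for all $p\ge2$ and large $N$, with an absolute exponent. Then $|Z|\le\ell^{O(1)}y$ with *overwhelming probability*, meaning probability $1-N^{-\omega(1)}$. The relation is preserved by maxima over polynomially many variables. When an estimate is reused, we condition on it and on the event that its bounds hold. As $c_0$ is large, $\ell^{O(1)}\eta\le\sqrt\eta$.

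We use three standard results.

i) *Matrix moment inequalities* [15, Thm. A.1]. Let $Z_i$ be independent matrices of polynomial size and number, with $\|Z_i\|\prec y$. If they have zero mean, then

$$\Big\|\sum Z_i\Big\|\prec\Big\|\sum\mathbb EZ_iZ_i^H\Big\|^{1/2}+\Big\|\sum\mathbb EZ_i^HZ_i\Big\|^{1/2}+y.\tag{7}$$

For any independent $Z_i\succeq0$ of polynomial size, the $L^p$ norm of $\|\sum Z_i\|$ is at most $2\|\sum\mathbb EZ_i\|+(p\ell)^{O(1)}\big\|\max_i\|Z_i\|\big\|_{L^p}$.

ii) *Hanson-Wright inequality* [16]. If $\xi$ has independent entries as in (A2), then $\xi^HW\xi$ lies within $O(\sqrt z\|W\|_F+z\|W\|)$ of its mean with probability at least $1-2e^{-z}$. The proof by decoupling applies unchanged to complex entries.

iii) Let $q_{\max}(H)$ be a unit eigenvector for the largest eigenvalue of $H$, and let $P_k^\perp=I-P_k$. If $H=qP_k+D+cI$, then

$$\sin\angle(q_{\max}(H),a_k)\le\frac{\|P_k^\perp Da_k\|}{q-|a_k^HDa_k|-\|D\|}\tag{8}$$

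whenever the denominator is positive. To see this, apply $P_k^\perp$ to the eigenvalue equation.

**Lemma 1.** *If the $a_k$ are independent and uniform on the unit sphere, then (A5) holds with overwhelming probability.*

*Proof:* The first two conditions are standard Gaussian estimates. Define three matrices by their blocks

$$G^{(1)}_{kl}=|a_k^Ha_l|^2-\tfrac1N,\quad G^{(2)}_{kl}=(a_k^Ha_l)^2,\quad G^{(3)}_{kl}=(a_k^Ha_l)a_la_k^H,$$

and let $Z$ be the largest norm of their off-diagonal parts. An off-diagonal part is four times the average of $G_{S,S^c}$ over all subsets $S$. Given $(a_k)_{k\in S}$, the block columns $G_{S,l}$, $l\notin S$, are independent. In the three cases, $N(N+1)\,\mathbb E_{a_l}G_{kl}G_{k'l}^H$ equals

$$G^{(1)}_{kk'},\qquad2G^{(2)}_{kk'},\qquad G^{(2)}_{kk'}I+G^{(3)}_{kk'}.$$

Hence $\|\sum_l\mathbb E_{a_l}G_{S,l}G_{S,l}^H\|\le2K(1+Z)/N^2$. Also $\|G_{S,l}\|\prec\sqrt{N+K}/N\le2\eta^2$. The second inequality in i) gives $\|Z\|_{L^{2p}}^2\le(p\ell)^{O(1)}\eta^4(1+\|Z\|_{L^{2p}})$, so $Z\prec\eta^2$.

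Now $B^TB=G^{(1)}$, and $T_2$ has the same nonzero eigenvalues as $G^{(2)}$. Finally,

$$(T_2\otimes I)(I\otimes T_2)-T_3=\sum_{k\ne l}(a_k^{\otimes2}\otimes I)\,G^{(3)}_{kl}\,(I\otimes a_l^{\otimes2})^H$$

has norm at most $\|T_2\|Z$. ■

Put $\beta=\nu/\sqrt L$. Take $n\le M$ frames and $L'$ samples from each, where $L\prec L'$. Let $Y$ list the traceless parts of the $n$ sample covariances, and let $E=Y-\mathbb EY=[E_1,\dots,E_n]$.

**Lemma 2.** *The following hold for deterministic $U$, $V$ and $H_m$.*

*(a) $\|U^TEV\|\prec\beta\sqrt r\,\|U\|\|V\|$ if $U$ and $V$ have rank at most $r$.*

*(b) $\|\sum_mH_m\otimes E_m\|\prec\beta\sqrt N\,h+(\beta^2N/\nu)\max_m\|H_m\|$, where $h^2=\|\sum H_mH_m^H\|+\|\sum H_m^HH_m\|$.*

*(c) If $V$ has $K$ columns, then $\sup_{\|c\|=1}\|EVc\|\prec(\beta\sqrt{N+K}+\beta^2N)\|V\|$.*

*Proof:* Each sample has the form $\Gamma\xi$ with $\Gamma\Gamma^H=R_m$. By ii), for fixed $X_m\in\mathbb H$ and with probability at least $1-2e^{-z}$,

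$$\Big|\sum_m\langle X_m,E_m\rangle\Big|\le O(\nu)\Big[\Big(\frac z{L'}\sum_m\|X_m\|_F^2\Big)^{1/2}+\frac z{L'}\max_m\|X_m\|\Big].\tag{9}$$

In particular, the covariance of $E_m$ has norm $\prec\beta^2$.

For (a), we may assume that $U$ and $V$ have unit norm and at most $r$ columns. Apply (7) to the summands $(U^TE_m)V_{m\cdot}$. Both variances are $\prec r\beta^2$, and each summand has norm $\prec\beta\sqrt r$.

For (b), the centered traceless contribution $E_{mt}$ of one sample $x$ satisfies $\|E_{mt}\|\prec N\nu$ and $\mathbb EE_{mt}^2\preceq\mathbb E\|x\|^2xx^H+N^{-2}\mathbb E\|x\|^4I\preceq O(N\nu^2)I$. Apply (7) to $H_m\otimes E_{mt}/L'$.

For (c), use (9) with $X_m=(Vc)_mbb^H$ on nets of unit vectors $b$ and $c$. The nets have size $e^{O(N+K)}$, and $\nu(N+K)/L\prec\beta^2N$ by (6). ■

### B. Cross-Sample Statistics

From here to the end of Section V, we assume

$$L\ge2,\qquad ML^2\ge\eta^{-4}N^2\nu^4,\quad\text{i.e.,}\quad\beta^2N\le\eta^2\sqrt M.\tag{10}$$

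Define $\tau=\beta(1+\beta)/\sqrt M$, $\;u=1+\beta N/\sqrt M$ and $\lambda=\ell\|A\|/\sqrt N$. Directly from (4) and (10),

$$\beta\sqrt{N/M}\le\eta,\quad\delta_\star\asymp\sqrt N\tau\le2\eta,\quad\beta u\le\beta+\eta^2,\quad\lambda\prec\eta^2.\tag{11}$$

Moreover,

$$\sqrt K\,u\tau\le4\eta,\qquad\sqrt K\,u\le2\eta N.\tag{12}$$

If $\beta>\eta$, this holds because $\beta N/\sqrt M\le\eta$, so that $u\le2$ and $N\tau\le2\eta$. If $\beta\le\eta$, it follows from $K<M$ and (11).

We divide the data into batches $0,\dots,J$, with $J=\lceil\ell^2\rceil$.

- If $L>\sqrt N$, each batch $j<J$ receives $\lfloor L/\ell^3\rfloor$ samples of every frame.
- If $L\le\sqrt N$, each frame is assigned independently to one batch, with probability $\ell^{-3}$ for each $j<J$.

In both cases batch $J$ receives the remainder, a fraction $1-o(1)$ of the data. Let $C_j$ be the power covariance within batch $j$, and let $\theta=\max_j\|C_j-C\|$. With overwhelming probability, every batch has $n$ frames of $L'$ samples with $M\prec n$ and $L\prec L'$, and

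$$\theta\prec\eta^2,\qquad\lambda\theta\prec\eta\delta_\star.\tag{13}$$

Indeed, $\theta=0$ for long frames. For short frames, (6) and (10) give $M\ge\eta^{-4}N\nu^4\ge\eta^{-4}K/\ell$. Applying (7) to the randomly selected outer products of $(1,d_m-\bar d)$ gives $\theta\prec\sqrt{K/M}$. Then $\lambda\theta\prec\nu/\sqrt M\le N^{-1/4}\delta_\star$. We condition on the assignment, so that the batches are independent.

Within batch $j$, let $\Pi=I-\mathbf{11}^T/n$, and let $\Psi$ have the centered power vectors $\psi_m^T$ as its rows. Then $\Psi^T\Psi=nC_j$ and $Y\Pi=B\Psi^T+E\Pi$, in which $\Sigma$ has dropped out of the mean. An SVD of $Y\Pi$ would be biased by $\mathbb E\,E\Pi E^T/n$, which does not shrink as $n$ grows. We therefore multiply only distinct samples. With $Y^{(t)}$ built from the $t$th sample of each frame, define

$$\hat Q_j=\frac1{nL'(L'-1)}\sum_{t\ne t'}Y^{(t)}\Pi\,Y^{(t')T},\qquad\mathcal N_j=\hat Q_j-BC_jB^T.\tag{14}$$

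Split the sample indices into two nearly equal parts, labeled by subscripts in parentheses. Then $\mathcal N_j$ is the average, over all such splits, of

$$n^{-1}\big(E_{(1)}\Pi Y_{(2)}^T+B\Psi^TE_{(2)}^T\big).\tag{15}$$

By convexity, moment bounds for (15) carry over to $\mathcal N_j$.

**Lemma 3.** *Fix $X\in\mathbb H$ with $\|B^TX\|\prec1$ and $\|X\|_F\prec u$, and a linear map $\mathcal M$ on $\mathbb H$. Then*

$$\|\mathcal M\mathcal N_jX\|\prec\tau(\|\mathcal M\|_F+u\|\mathcal MB\|_F),\qquad\|\mathcal N_jX\|\prec\eta.$$

*Proof:* The vector $w=\Pi Y_{(2)}^TX/n$ is independent of $E_{(1)}$. By Lemma 2(a) and (11), $\|w\|\prec(1+\beta)/\sqrt M$. For fixed $X'$, Lemma 2(a) bounds the inner products of $X'$ with $E_{(1)}w$ and $B\Psi^TE_{(2)}^TX/n$ by $\prec\tau\|X'\|_F$ and $\prec\tau u\|B^TX'\|$. Summing squares over the rows of $\mathcal M$ gives the first claim.

For the second, Lemma 2(b) gives $\|E_{(1)}w\|\prec\sqrt N\tau+\eta^2(1+\beta)/\nu\prec\eta$. The other term has Frobenius norm $\prec\sqrt Ku\tau\le4\eta$. ■

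### C. Prewhitening in the KR Domain

From batch $0$ we compute a prewhitener $U:\mathbb R^K\to\mathbb H$ and a substitute $\mathcal P$ for the KR subspace projector. Below, $(V,\Lambda)$ denotes the $K$ leading eigenpairs of a matrix.

- If $\beta>\eta$, take $(V,\Lambda)$ from $\hat Q_0$. Set $U=V\Lambda^{-1/2}$ and $\mathcal P=VV^T$.
- If $\beta\le\eta$, then $L\ge\eta^{-2}$, and we split the samples of each frame into four nearly equal parts. Take $(V,\Lambda)$ from the symmetric part $G$ of $\Pi Y_{(1)}^TY_{(2)}\Pi/n$. Set $W=V(n\Lambda)^{-1/2}$, $\;U=Y_{(3)}W\Lambda^{-1/2}$ and $\mathcal P=Y_{(3)}WW^TY_{(4)}^T$.

In the second case $\mathcal P$ need not be close to a projector, and we need another measure of its error. For a map $\mathcal E:X\mapsto\sum_iZ_i\langle Z_i',X\rangle$, write $\mathcal E^\otimes=\sum_iZ_i\otimes Z_i'$.

**Lemma 4.** *With overwhelming probability, the columns of $U$ are traceless, and the following hold.*

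*(a) $\|U^TBCB^TU-I\|\prec\eta$, $\;\|U\|\prec u$, and $\sup_{\|c\|=1}\|Uc\|\prec1$.*

*(b) $\mathcal P=BB^T+\mathcal E_1+\mathcal E_2$, where $\|\mathcal E_1\|\prec\eta$ and $\|\mathcal E_2^\otimes\|\prec\eta$.*

*(c) If $\beta>\eta$, then $\|X\|_F\le(1+o(1))\|B^TX\|$ on the range of $U$.*

*Proof:* Suppose $\beta>\eta$. The matrix $\Pi Y_{(2)}^T$ has rank at most $N^2$ and norm $\prec(1+\beta)\sqrt M$. By (15) and Lemma 2(a), $\|\mathcal N_0\|\prec N\tau\le2\eta$. Thus $\|\hat Q_0-BCB^T\|\prec\eta$, while the $K$ nonzero eigenvalues of $BCB^T$ are at least $1-\eta$. The Davis-Kahan theorem gives $\|VV^T-BB^T\|\prec\eta$. Since $U^T\hat Q_0U=I$, all claims follow, with $\mathcal E_2=0$.

Suppose $\beta\le\eta$, and put $G_0=\Psi\Psi^T/n$. By (A5) and Lemma 2(a),

$$\|G-G_0\|\prec\eta+\beta+\beta^2(N+\sqrt M)/\sqrt M\prec\eta.$$

Hence $I/2\preceq\Lambda\preceq2\ell I$, $\;\Pi W=W$ and $\|W\|\prec M^{-1/2}$. Let $O=\Psi^TW$, a square matrix. Both

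$$O^TO=\Lambda^{-1/2}V^TG_0V\Lambda^{-1/2}\quad\text{and}\quad\Lambda^{-1/2}O^TC_0O\Lambda^{-1/2}=\Lambda^{-1}V^TG_0^2V\Lambda^{-1}$$

are within $\prec\eta$ of $I$. For $i=3,4$ we have $Y_{(i)}W=BO+E_{(i)}W$, with $W$ independent of $E_{(i)}$. Lemma 2 gives $\|B^TE_{(3)}W\|\prec\eta$, $\;\|E_{(3)}W\|\prec\beta N/\sqrt M$ and $\sup_c\|E_{(3)}Wc\|\prec\eta$. With (13), this proves (a).

For (b), take $\mathcal E_1=B(OO^T-I)B^T$. The other three terms of $\mathcal P$ have Kronecker form $\sum_mH_m\otimes E_m$, up to the order of the factors. Here $H_m=\sum_iW_{mi}Z_i$ is independent of $E$, and the $Z_i$ are the columns of $BO$ or of $E_{(3)}W$. Note that $\sum H_m^2\preceq\|W\|^2\sum Z_i^2$.

For the columns of $BO$, we have $\|\sum Z_i^2\|=O(\|A\|^2)$. Lemma 2(b) then bounds the term by $\prec\beta\sqrt{(N+K)/M}+\eta^2\|A\|/\nu\prec\eta$.

For the columns of $E_{(3)}W$, two uses of Lemma 2(b) give

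$$\|[Z_1\cdots Z_K]\|\prec\beta\sqrt N+\eta^2,\qquad\|H_m\|\prec(\beta\sqrt N+\beta^2N)/M\prec\eta/\sqrt M,$$

where the first matrix is $N\times NK$. A third use bounds the term by $\prec\eta^2$. ■

## IV. Per-Source Identification by Alternating Projections

The one-iteration property found in [3] has a counterpart for noisy underdetermined mixtures. Call a positive semidefinite matrix of unit trace a *density matrix*.

**Lemma 5. (One AP iteration)** *If $\omega$ is a density matrix with $q=a_k^H\omega a_k\ge0.6$, then $\sin\angle(q_{\max}(\mathcal P\omega),a_k)\prec\eta$.*

*Proof:* Write $\omega=qP_k+P_k^\perp\omega P_k^\perp+a_kz^H+za_k^H$, with $z\perp a_k$ and $\|z\|\le1$. The second term has Frobenius norm at most $1-q$, and $B^T$ maps the last two to a vector of norm at most $2\lambda$. Thus $B^T\omega=qe_k+w$, with $\|w\|\le1-q+O(\eta)$ and $w_k=-1/N$. Consequently $\|(Bw)a_k\|\le\lambda+(1+\sqrt K)/N\prec\eta$.

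Next, $\|\mathcal E_1\omega\|\le\|\mathcal E_1\|$. Also $\|\mathcal E_2\omega\|\le\|\mathcal E_2^\otimes\|$, because $b^H(\mathcal E_2\omega)b=\operatorname{tr}\mathcal E_2^\otimes(bb^H\otimes\omega)$. Apply (8) with $D=Bw+(\mathcal E_1+\mathcal E_2)\omega$. The denominator is at least $0.2-o(1)$. ■

We obtain such an $\omega$ from a semidefinite program (SDP). Its variable is a density matrix $\Omega$ supported on the symmetric subspace of $(\mathbb C^N)^{\otimes3}$. Let $\Phi(X)=\operatorname{tr}_1[(X\otimes I\otimes I)\Omega]$, where $\operatorname{tr}_1$ is the partial trace over the first factor. Let $S=\Phi(I)$, and let $\{F_\alpha\}$ be an orthonormal basis of $\mathbb H$. The program is

$$\begin{aligned}\max_\Omega\ \ &\operatorname{tr}S\mathcal P^\otimes\\ \text{s.t.}\ \ &[\operatorname{tr}S(F_\alpha\otimes F_{\alpha'})]_{\alpha,\alpha'}\succeq0,\qquad\textstyle\sum_\alpha\Phi(F_\alpha)S^\dagger\Phi(F_\alpha)\preceq S,\\&\Phi(\hat a\hat a^H)\preceq S/2\ \text{ for every vector }\hat a\text{ already found.}\end{aligned}\tag{16}$$

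The second constraint is a linear matrix inequality by the Schur complement.

On the range of $S$, define $\tilde\Phi(X)=S^{-1/2}\Phi(X)S^{-1/2}$. This map is positive and unital. A *trial* draws a standard Gaussian $X\in\mathbb H$ and computes $y=q_{\max}(\tilde\Phi(X))$. It then forms the density matrix $\omega$ defined by $\langle\omega,\cdot\rangle=y^H\tilde\Phi(\cdot)y$, and sets $b=q_{\max}(\mathcal P\omega)$. The trial is accepted if

$$\langle bb^H,\mathcal Pbb^H\rangle\ge0.9,\qquad|\hat a^Hb|^2\le\tfrac12\ \text{ for every }\hat a\text{ already found},\tag{17}$$

in which case it returns $q_{\max}(\mathcal Pbb^H)$.

**Lemma 6.** *Suppose that fewer than $K$ vectors have been found, within angle $\prec\eta$ of distinct columns of $A$. Then a trial is accepted with probability at least $N^{-19}$. Every accepted trial returns a vector within angle $\prec\eta$ of a new column.*

*Proof:* Let $\Omega$ satisfy the first constraint, and put $t_2=\operatorname{tr}ST_2$ and $t_3=\operatorname{tr}\Omega T_3$. The matrix in that constraint has unit trace, since $\sum F_\alpha\otimes F_\alpha$ is the swap operator. Hence $|\operatorname{tr}S\mathcal E_1^\otimes|\le\|\mathcal E_1\|$. Also $\|(BB^T)^\otimes-T_2\|=o(1)$, so Lemma 4(b) yields $\operatorname{tr}S\mathcal P^\otimes=t_2+o(1)$.

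By Cauchy-Schwarz and (A5), $|\operatorname{tr}\Omega(I-T_2\otimes I)(I-I\otimes T_2)|\le1-t_2+\eta$. Expanding the product gives $t_3\ge3t_2-2-2\eta$. Therefore some $k$ satisfies

$$\frac{\operatorname{tr}\Omega P_k^{\otimes3}}{\operatorname{tr}SP_k^{\otimes2}}\ge\frac{t_3}{t_2}\ge3-\frac{2+2\eta}{t_2}.\tag{18}$$

For an accepted $b$, apply this to $\Omega=(bb^H)^{\otimes3}$. We get $|a_k^Hb|^2\ge0.77$ for some $k$. This $k$ is new by (17), and Lemma 5 proves the second claim.

For any missing column $a_l$, the point $P_l^{\otimes3}$ is feasible. The optimum of (16) thus has $t_2\ge1-o(1)$. By (18), for some $k$ the unit vector $y_0\propto S^{1/2}a_k^{\otimes2}$ satisfies $y_0^H\tilde\Phi(P_k)y_0\ge1-o(1)$. Since $\tilde\Phi$ contracts the spectral norm, the third constraint forces $k$ to be new.

Write $X=gP_k+X'$, with $g$ standard normal and independent of $X'$. The second constraint says that $\sum\tilde\Phi(F_\alpha)^2\preceq I$ in any orthonormal basis. The matrix Gaussian bound [17] therefore gives $\Pr\{\lambda_{\max}(\tilde\Phi(X'))\ge z\}\le N^2e^{-z^2/2}$. With probability at least $N^{-19}$, we thus have

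$$g\ge6\sqrt\ell,\qquad\lambda_{\max}(\tilde\Phi(X'))\le2.1\sqrt\ell,\qquad y_0^H\tilde\Phi(X')y_0\ge0.$$

On this event, comparing $y$ with $y_0$ gives $a_k^H\omega a_k\ge0.65-o(1)$. By Lemma 5, $b$ is close to $a_k$, and so it passes (17). ■

## V. An Optimal KR Subspace Algorithm

The error $\eta$ can be far larger than $\delta_\star$. We reduce it by learning, for each source, a filter $X$ such that $\hat Q_jX$ contains that source alone. Starting from a vector $b_0$ found above and $X_0=H_0=0$, we compute, for $j=1,\dots,J$,

$$\boxed{X_j=X_{j-1}+UU^T(b_{j-1}b_{j-1}^H-H_{j-1}),\quad H_j=\hat Q_jX_j,\quad b_j=q_{\max}(H_j).}\tag{19}$$

Table I collects the steps. The algorithm runs in polynomial time, counting eigendecompositions and SDPs of polynomial size as primitives. If a step fails, the output is arbitrary.

TABLE I: The per-source algorithm.

| | |
|---|---|
| Given | the samples, $K$ and $\nu$. |
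| Step 1. | Form the batches and $\hat Q_0,\dots,\hat Q_J$. |
| Step 2. | Compute $U$ and $\mathcal P$ from batch $0$. |
| Step 3. | Solve (16), run up to $N^{20}$ trials, and record the first vector returned. |
| Step 4. | Repeat Step 3 until $K$ vectors are recorded. |
| Step 5. | Run (19) from each recorded vector, and output $b_J$. |

**Theorem 1. (Accuracy of per-source identification)** *Assume (4) and (10). Uniformly over the class (A1)–(A5), the algorithm satisfies $\mathbb E\,\mathrm{MSE}=O(\delta_\star^2)$. If the sources are Gaussian, or if $\nu/\ell\to\infty$, then $\mathbb E\,\mathrm{MSE}\le(1+o(1))\delta_\star^2$.*

*Proof:* Since $\delta_\star\ge N^{-c_1}$, events of probability $N^{-\omega(1)}$ may be ignored. By Lemma 6, Steps 3–4 find all columns to within $\prec\eta$. Fix $k$, and let $\delta_j=\sin\angle(b_j,a_k)$.

*1) The error recursion.* Put $\mathcal G=CB^TUU^T$ and $\Delta=I-\mathcal GB$. By Lemma 4(a), the square matrix $C^{1/2}B^TU$ is within $\prec\eta$ of an orthogonal one. Hence $\|\Delta\|\prec\eta$ and $\|\mathcal G\|\prec u$. The last bound of Lemma 4(a) gives, by duality with the nuclear norm, $\|\mathcal G(b_jb_j^H-P_k)\|\prec\delta_j$.

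Define the filter error $\gamma_j=CB^TX_j-e_k$. Also put $\vartheta_j=(C_j-C)B^TX_j$ and $Z_j=\mathcal N_jX_j$. Then $H_j=B(e_k+\gamma_j+\vartheta_j)+Z_j$. Since $\mathcal GI=0$, we have $\|\gamma_1\|\prec\eta$ and

$$\gamma_{j+1}=\Delta\gamma_j+\mathcal G(b_jb_j^H-P_k-B\vartheta_j)-\mathcal GZ_j.\tag{20}$$

A filter error moves the eigenvector through the map

$$\mathcal Lw=P_k^\perp(Bw)a_k=\sum_{l\ne k}w_l(a_l^Ha_k)P_k^\perp a_l.$$

By (A5), $\|\mathcal L\|\le\lambda$ and $\|\mathcal L\|_F\le\ell\sqrt{K/N}$. By (12), it follows that $\tau u\|\mathcal L\|_F\prec\eta\delta_\star$.

*2) Stability.* We show by induction that $\|\gamma_j\|\le\sqrt\eta$. This hypothesis gives $\|B^TX_j\|\le2$. As $X_j$ lies in the range of $U$, it also gives $\|X_j\|_F\prec u$. Since $X_j$ is independent of batch $j$, Lemma 3 yields, for all $0\le i\le J$,

$$\|Z_j\|\prec\eta,\quad\|\mathcal GZ_j\|\prec\eta,\quad\|P_k^\perp Z_ja_k\|\prec\delta_\star,\quad\|\mathcal L\Delta^i\mathcal GZ_j\|\prec\eta\delta_\star.\tag{21}$$

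For the third bound we used that $Z\mapsto P_k^\perp Za_k$ has Frobenius norm $\sqrt{N-1}$. By (8),

$$\delta_j\le(1+o(1))\,\|\mathcal L(\gamma_j+\vartheta_j)+P_k^\perp Z_ja_k\|.\tag{22}$$

Thus $\delta_j\prec\eta$, and (20) gives $\|\gamma_{j+1}\|\prec\eta$. The exponents do not depend on $j$, so the induction closes.

*3) Cancellation of the other sources.* Write

$$\gamma_j=r_j-\sum_{1\le i<j}\Delta^{j-1-i}\mathcal GZ_i.$$

By (21), $\mathcal L$ maps the sum to a vector of norm $\prec\eta\delta_\star$. Hence $\delta_j\prec\lambda\|r_j\|+\delta_\star$, by (13) and (22). From (20), $\|r_{j+1}\|\prec\eta\|r_j\|+\delta_j+\theta$. Multiplying by $\lambda$ and using (11) and (13), we obtain

$$\lambda\|r_{j+1}\|\le\sqrt\eta\,(\lambda\|r_j\|+\delta_\star).$$

As $J\ge\ell^2$, this gives $\lambda\|r_J\|=o(\delta_\star)$. Therefore

$$\delta_J\le(1+o(1))\|P_k^\perp Z_Ja_k\|+o(\delta_\star).\tag{23}$$

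*4) The last batch.* Condition on $X=X_J$. Put $f_{mt}=P_k^\perp E_{mt}a_k$, $\;g_{mt}=\langle E_{mt},X\rangle$ and $w=\Psi B^TX$. Expanding (14) gives $P_k^\perp Z_Ja_k=\zeta_1+\zeta_2+\zeta_3$, where

$$\zeta_1=\sum_{m,t}\frac{w_mf_{mt}}{nL'},\quad\zeta_2=\sum_{t\ne t'}\sum_{m,m'}\frac{\Pi_{mm'}f_{mt}g_{m't'}}{nL'(L'-1)},\quad\zeta_3=\sum_{m,t}\frac{g_{mt}\mathcal L\psi_m}{nL'}.$$

For a sample $x$, the standard deviations of $\|x\|^2$ and $|a_k^Hx|^2$ are $O(\nu\sqrt N)$ and $O(\nu)$. Hence

$$\mathbb E\|f_{mt}\|^2\le\mathbb E\|x\|^2|a_k^Hx|^2\le(1+o(1))N\nu^2.$$

With $\kappa_l$ the fourth cumulant of the $l$th source sample,

$$\mathbb Eg_{mt}^2=\operatorname{tr}(XR_m)^2+\sum_l\kappa_l(B^TX)_l^2\le\sigma^2:=\nu^2\|X\|_F^2+\kappa.$$

Here $\kappa=0$ for Gaussian sources, and $\kappa=O(\min(\ell,\nu)^2)$ in general.

Since $C\succeq I$ and $\gamma_J=o(1)$, we have $\|w\|^2\le(1+o(1))n$. Thus $\mathbb E\|\zeta_1\|^2\le(1+o(1))N\nu^2/(ML)$.

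The sum $\zeta_2$ is uncorrelated with $\zeta_1$. Each of its terms is correlated only with itself and with the term in which the two samples are exchanged. The latter correlation is smaller by a factor of order $N$, because $\|\mathbb Ef_{mt}g_{mt}\|^2=O(\nu^2\sigma^2)$. Since $\|\Pi\|_F^2\le n$,

$$\mathbb E\|\zeta_1+\zeta_2\|^2\le(1+o(1))\frac{N\nu^2}{ML}\Big(1+\frac{\sigma^2}{L-1}\Big).$$

Also, $\mathbb E\|\zeta_3\|^2\prec(\tau u\|\mathcal L\|_F)^2\prec\eta^2\delta_\star^2$.

If $\beta>\eta$, Lemma 4(c) gives $\sigma^2\le(1+o(1))\nu^2+\kappa$. If $\beta\le\eta$, then $\sigma^2/(L-1)\prec\beta^2u^2\prec\eta^2$. In either case, (23) completes the proof. ■

## VI. Lower Bounds and Conclusion

We first construct a least favorable random instance. Fix a small $\epsilon>0$ and put $\varsigma=1+3\epsilon$. Let $\psi$ have density proportional to $e^{-\psi^2/2\varsigma}\cos^2(\pi\psi/2b)$ on $[-b,b]$. Choose $b$ so large that this law has variance at least $1+2\epsilon$ and Fisher information at most $1$. Since the cosine factor decreases in $|\psi|$, we have $\mathbb Ee^{z\psi}\le e^{\varsigma z^2/2}$.

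Let $\phi$ be the $\mathcal{CN}(0,1)$ density. Fix a bounded smooth radial function $h_0$ with $\mathbb E_\phi h_0=0$ and $\mathbb E_\phi|z|^2h_0=1$. Define

$$d_0=b\|h_0\|_\infty/\epsilon,\qquad\nu_1=9d_0(1+K/N),\qquad\nu_0=\nu-2\nu_1.$$

Draw the columns $a_k$ uniformly and the $\psi_{mk}$ as copies of $\psi$, all independently. In frame $m$, give $s_k(t)/\sqrt{d_0}$ the density $(1+\psi_{mk}h_0/d_0)\phi$, so that $d_{mk}=d_0+\psi_{mk}$. Finally, set $\Sigma=(\nu_0+\nu_1)I-d_0AA^H$.

Suppose that $\nu\ge c_\epsilon(1+K/N)$ with $c_\epsilon$ large, and that $M\ge K\ell^2$. Then the instance satisfies (A1)–(A5) with overwhelming probability. For (A5) this is Lemma 1, and for (A3) it is the standard concentration of a sample covariance with bounded independent entries. The other conditions then hold by construction.

**Theorem 2. (Converse)** *For every $\epsilon'>0$ there is a constant $c$ with the following property. Assume (4), $\nu\ge c(1+K/N)$ and $M\ge K\ell^2$.*

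*(a) If $L\ge2$ and $\delta_\star\to0$, then for large $N$ every estimator has worst-case $\mathbb E\,\mathrm{MSE}\ge(1-\epsilon')\delta_\star^2$ over the class (A1)–(A5).*

*(b) If $L=1$, the worst-case expected MSE of every estimator tends to $1$.*

*Both statements remain true if the estimate of each $a_k$ may use all $a_l$ and $s_l(t)$ with $l\ne k$.*

*Proof:* We bound $\mathbb E\min_j\sin^2\angle(a_k,\hat a_j)$ from below in the random instance, for each $k$. Write $a=a_k$.

*1) Reduction to one source.* Split the noise into independent parts $v'$ and $v''$, with covariances $\nu_0I-d_0P_k$ and $\nu_1I-d_0\sum_{l\ne k}P_l$. If the latter is not positive semidefinite, set $v''=0$. This occurs only outside the model class, and such instances contribute $N^{-\omega(1)}$ to the risk.

Put $y(t)=(as_k(t)+v'(t))/\sqrt{\nu_0}$. The rest of the signal and the side information are independent of $(a,y)$, so we may assume that only $y$ is observed.

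Given $\psi_{mk}=\psi$, the density of $y(t)$ relative to $\mathcal{CN}(0,I)$ is $1+\psi h(a^Hy(t))$. Here $h$ is a Gaussian smoothing of $h_0/d_0$, so $|\psi h|\le\epsilon$. Expand $h_0=\sum_{i\ge1}\alpha_i\mathsf L_i(|z|^2)$ in Laguerre polynomials, noting that $\alpha_1^2=1$. Mehler's formula gives $h=\sum_i\alpha_id_0^{\,i-1}\nu_0^{-i}\mathsf L_i(|z|^2)$. The gradients of the $\mathsf L_i(|z|^2)$ are orthogonal, with squared norms $4i$. For large $c_\epsilon$, therefore,

$$\mathbb E_\phi h^2\le(1+\epsilon)/\nu^2,\qquad\mathbb E_\phi\|\nabla h\|^2\le4(1+\epsilon)/\nu^2.\tag{24}$$

One frame has relative density $f=\mathbb E_\psi\prod_{t\le L}(1+\psi h(z_t))$, where $z_t=a^Hy(t)$. If $L=1$, then $f=1$ and the data are independent of $a$. In that case $\mathbb E\max_j|a^H\hat a_j|^2=O(\ell/N)$, which proves (b).

*2) Information in one frame.* Let $\hat\psi_t$ be the posterior mean of $\psi$ given the $z_{t'}$ with $t'\ne t$. As a function of $z_t$, $f$ is proportional to $1+\hat\psi_th(z_t)$. For a unit direction $\dot a\perp a$, the variables $\dot a^Hy(t)$ are standard complex Gaussian and independent of the $z_t$. The Fisher information in this direction is thus

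$$\mathcal I=\frac12\sum_t\mathbb E\frac{\hat\psi_t^2\|\nabla h(z_t)\|^2}{(1+\hat\psi_th(z_t))^2}\le(1+O(\epsilon))\frac{2L}{\nu^2}\,\mathbb E\hat\psi_1^2.$$

Put $\rho=(L-1)/\nu^2$. Each $z_t$ carries Fisher information at most $(1+O(\epsilon))/\nu^2$ about $\psi$. The van Trees inequality bounds the Bayes error below by the reciprocal of the total of prior and data information. It gives

$$\mathbb E\hat\psi_1^2\le\varsigma-\frac1{1+(1+O(\epsilon))\rho}=\frac\rho{1+\rho}+O(\epsilon).$$

For small $\rho$ we need a second bound. Since $\mathbb Ee^{z\psi}\le e^{\varsigma z^2/2}$, the variational formula for relative entropy gives $\hat\psi_1^2\le2\varsigma\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$. Taking expectations,

$$\mathbb E\hat\psi_1^2\le2\varsigma(L-1)\,\mathbb E_\psi\mathrm{KL}\big((1+\psi h)\phi\,\|\,\phi\big)\le(1+O(\epsilon))\rho.$$

Use the second bound when $\rho\le\sqrt\epsilon$ and the first otherwise. We obtain

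$$M\mathcal I\le(1+O(\sqrt\epsilon))\,2N/\delta_\star^2.\tag{25}$$

*3) The Bayes risk.* Let $p=2N-2$. Draw a uniform unit vector $a_0$ and reveal it. Draw $\chi\in a_0^\perp\cong\mathbb R^p$ with density proportional to $(1-\|\chi\|^2/\epsilon^2)_+^p$, whose Fisher information has trace $O(p^2/\epsilon^2)$. Let $a$ be the unit vector near $a_0$ with $a_0^Ha>0$ and

$$\chi=(I-a_0a_0^H)aa^Ha_0.$$

By unitary invariance, $a$ is uniform, as required. The map $\chi\mapsto a$ is $(1+O(\epsilon))$-Lipschitz, and the likelihood does not depend on the phase of $a$. By (25), the total of prior and data information about $\chi$ has trace

$$\mathcal J\le p^2\big[O(\epsilon^{-2})+(1+O(\sqrt\epsilon))\delta_\star^{-2}\big].$$

Define $\hat\chi_j$ from $\hat a_j$ by the same formula as $\chi$. Then $\|\hat\chi_j-\chi\|^2\le\frac12\|\hat a_j\hat a_j^H-aa^H\|_F^2=\sin^2\angle(a,\hat a_j)$.

Efroimovich's inequality [18] states that the conditional entropy of $\chi$ given the data is at least $\frac p2\log(2\pi ep/\mathcal J)$. Revealing the best index $j$ lowers this entropy by at most $\log K$. Since the Gaussian law maximizes entropy for a given second moment,

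$$\mathbb E\min_j\|\hat\chi_j-\chi\|^2\ge K^{-2/p}p^2/\mathcal J\ge(1-O(\sqrt\epsilon))\delta_\star^2$$

for large $N$. Choosing $\epsilon$ small proves (a). ■

Condition (10) implies $\delta_\star\to0$, so the two theorems combine as follows.

**Corollary 1. (Exact minimax MSE)** *Assume (4), (10), $M\ge K\ell^2$ and $\nu/(\ell+K/N)\to\infty$. Then the minimax expected MSE over (A1)–(A5) is $(1+o(1))\delta_\star^2$, and the algorithm of Table I attains it.*

It remains to examine (10). Fix $\epsilon$, and let $\mathbb P_1$ be the law of the data in the random instance, as defined in the proof above for $k=1$. Let $\mathbb P_0$ be the law when source 1 is absent, with $a_1s_1+v'$ replaced by $\mathcal{CN}(0,\nu_0I)$ noise.

**Theorem 3. (Low-degree barrier)** *Suppose that $\nu\ge c_\epsilon(1+K/N)$ and $DML^2=o(N^2\nu^4)$. Then every real polynomial $F$ of degree at most $D$ in the data satisfies $|\mathbb E_1F-\mathbb E_0F|^2\le o(1)\operatorname{Var}_0F$.*

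*Proof:* Averaging $F$ over everything except $y$ preserves both means, and increases neither the degree nor the variance. It thus suffices to show that the projection of the likelihood ratio of $y$ onto degree at most $D$ has squared norm $1+o(1)$.

Let $a$ and $a'$ be independent and uniform, and put $r=|a^Ha'|$. The likelihood ratios given $a$ and given $a'$ have inner product

$$\big[\mathbb E(1+\psi\psi'q(r))^L\big]^M,\qquad q(r)=\sum_{i\ge1}h_i^2r^{2i},$$

where the $h_i$ are the Laguerre coefficients of $h$. The power of $r$ records the Hermite degree. As $\psi$ is symmetric and bounded by $b$, this series is dominated coefficientwise by $\exp(b^4ML^2q(r)^2/2)$.

By (24), $q(r)\le2r^2/\nu^2$. Moreover, $\mathbb Er^{4j}\le(2j)!/N^{2j}$. The squared norm is therefore at most

$$\sum_{0\le j\le D/4}\frac{(2j)!}{j!}\Big(\frac{2b^4ML^2}{N^2\nu^4}\Big)^j\le\sum_{j\ge0}\Big(\frac{b^4DML^2}{N^2\nu^4}\Big)^j=1+o(1).\qquad■$$

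For polylogarithmic $D$, this matches (10) up to logarithmic factors. Bounds of this kind are commonly taken as evidence of computational hardness [19]. They do not prove it for all algorithms.

To conclude, (1) identifies a critical frame length of about $\nu^2$, which is about $(K/N)^2$ when $\nu$ is of order $K/N$. Well above this length, and subject to (10), accuracy depends only on the record length $ML$, even if every local covariance estimate is singular. Below it, the MSE for a given record length grows like $1/(L-1)$. Two samples per frame suffice, while one does not in the worst case. In the regime of Corollary 1, per-source identification is as accurate as any joint formulation.

These results are asymptotic in $N$, and the initialization has a large polynomial cost, so it is not proposed as a practical implementation. The converse uses an unknown noise covariance and slightly non-Gaussian sources. Smaller model classes may admit a lower error.
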